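# Fibonacci Exponents in Evil Hangman

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Evil Hangman, a setter answers letter guesses about a word of length $k$, and may at any time switch to another word of the dictionary that fits her answers. We determine how many words she needs to know. If a dictionary lets her force $d$ failed guesses, then at most $(k+1)^{F_{d+3}-2}$ of its words already do, where $F_j$ is the $j$-th Fibonacci number. Over unrestricted alphabets, this exponent is exact for every $d$. For six failed guesses it equals $32$. The same growth governs the complexity of the game on a list of $n$ words. With $\varphi$ the golden ratio, the winner can be found in time $(k+1)^{O(\varphi^d)}n$, but not in time $f(d)\,k^{o(\varphi^d)}n^{O(1)}$ unless $\mathrm{FPT}=\mathrm{W}[2]$. In particular, if $\mathrm{FPT}\neq\mathrm{W}[2]$, the problem is not fixed-parameter tractable in $d$, which answers a question of Barbay and Subercaseaux.

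## 1 Introduction

In Hangman, a *guesser* names letters one at a time, and a *setter* shows where each of them occurs in her secret word. A guess *fails* if the letter does not occur, and only failed guesses count against the guesser. In Evil Hangman the setter never commits to a word. She only has to keep her answers compatible with some word of the dictionary.

Barbay and Subercaseaux [1] proved that it is coNP-hard to decide whether she can force $d$ failed guesses. For $n$ words of length $k$ over $\sigma$ letters they gave an algorithm running in time $n\cdot2^{O(\sigma+k)}$, and they asked whether the problem is fixed-parameter tractable in $d$.

Their hard dictionaries have a special feature: one successful guess identifies the word. On such a dictionary, the setter forces $d$ failures exactly when no set of $d$ letters meets every word. The usual branching algorithm decides this with $k^d$ branches. Moreover, by Bollobás's theorem on critical hypergraphs [2], a winning setter can forget all but $\binom{k+d}{d}$ words and still win. In general, however, a successful guess reveals only part of the word. This raises two questions: **how many words does an evil setter need to know, and how much harder than covering is the real game?**

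We answer both. Let $F_1=F_2=1$, let $\varphi=(1+\sqrt5)/2$, and put $e_d=F_{d+3}-2=\Theta(\varphi^d)$.

| $d$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $e_d$ | 0 | 1 | 3 | 6 | 11 | 19 | 32 | 53 |

After fixing notation (Section 2), we show that $(k+1)^{e_d}$ words always suffice to force $d$ failures when this is possible at all, and that they can be found in time $(k+1)^{O(\varphi^d)}n$ (Section 3). Our main construction shows that, for each fixed $d$, some dictionaries require $\Omega(k^{e_d})$ words (Section 4). We then turn that construction into a reduction: unless $\mathrm{FPT}=\mathrm{W}[2]$, the exponent of $k$ in the running time is optimal up to a constant factor (Section 5). Section 6 discusses the results and what remains open.

The closest earlier lower bound that we know is for another game. Lokshtanov and Subercaseaux [7] proved that Wordle is W[2]-hard in the number of guesses, using words as long as the universe of a Set Cover instance. Our bound needs words whose length is a tiny power of the instance size, and the work lies in making them that short. Hangman is also a decision tree problem with outcome-dependent costs, a model studied for approximation by Saettler, Laber and Cicalese [9]. For ordinary decision trees, Ordyniak and Szeider [8] proved fixed-parameter tractability in the depth, the domain size and the largest Hamming distance between examples, taken together. Finally, the question about words has an analogue for treedepth. There, a doubly exponential bound on minimal obstructions [5] was later reduced to $d^{O(d)}$ [3]. For Evil Hangman, the doubly exponential behaviour is real.

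Throughout, dictionaries are given as lists and are known to both players, the alphabet is unrestricted, and comparing two letters takes constant time.

## 2 Preliminaries

We describe the game (Section 2.1), its value (Section 2.2), and two operations on words (Section 2.3).

### 2.1 Evil Hangman

A *dictionary* is a finite set $L$ of words of a common length $k$. For a letter $s$, let $L-s$ be the set of words of $L$ that avoid $s$. For a nonempty set $B$ of positions, let $L(s,B)$ be the set of words in which $s$ occupies exactly $B$.

In each turn the guesser names a new letter $s$. The setter replaces the current dictionary $L$ either by $L-s$, in which case she *rejects* $s$ and the guess fails, or by some $L(s,B)$. The new dictionary must be nonempty. Play ends when all positions are revealed.

A letter $s$ is *fixed* in a nonempty dictionary $L$ if $L=L(s,B)$ for some $B\ne\emptyset$. At most $k$ letters are fixed. A letter *splits* $L$ if it occurs in $L$ and is not fixed. If $|L|\ge2$, then every word of $L$ contains a letter that splits $L$.

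### 2.2 The value of a dictionary

The *value* $V(L)$ is the number of failed guesses under optimal play. The decision problem of [1] is the following.

> **Evil Hangman.** Given a dictionary $L$ of $n$ words of length $k$ and an integer $d$, decide whether $V(L)\ge d$.

A single word has value $0$, and we set $V(\emptyset)=-1$. Only splitting letters give information, so for $|L|\ge2$,

$$V(L)=\min_{s\text{ splits }L}\ \max\Big\{1+V(L-s),\ \max_{B\neq\emptyset}V(L(s,B))\Big\}.\tag{1}$$

A guessing strategy for $L$ works on all its subsets, so $V$ is monotone under inclusion. We often use the following consequence of (1).

**Observation 1.** *If $|L|\ge2$ and $V(L-s)\ge d-1$ for every letter $s$ that splits $L$, then $V(L)\ge d$.*

A dictionary is *$d$-critical* if it is inclusion-minimal among those of value at least $d$. Let $c(k,d)$ be the largest size of a $d$-critical dictionary with words of length $k$. The numbers $e_d$ satisfy

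$$e_0=0,\qquad e_1=1,\qquad e_d=e_{d-1}+e_{d-2}+2.\tag{2}$$

### 2.3 Padding and stamping

To *pad* a dictionary, repeat the last letter of each word the same number of times. This does not change the game.

The second operation makes every letter of a word carry a label. Fix a base $m\ge2$ and a number of digits $E$. Let $v$ be a nonempty string, let $\kappa$ be a letter not in $v$, and let $0\le x<m^E$ have digits $\delta_1,\dots,\delta_E$. Define

$$\operatorname{stamp}(v,\kappa,x)=(v\,\kappa^m)\,(\kappa^{\delta_1}v\,\kappa^{m-\delta_1})\cdots(\kappa^{\delta_E}v\,\kappa^{m-\delta_E}).$$

This word has length $(E+1)(|v|+m)$. We call $\kappa$ its *key* and $x$ its *label*.

**Lemma 2.** *Given $m$, $E$ and $|v|$, the positions of any one letter occurring in a stamp determine the label. Stamping all words of a dictionary with the same new key and the same label does not change the game, apart from adding a fixed letter.*

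*Proof.* Number the bracketed rows $0,\dots,E$. The letter is the key exactly when it occupies the last position. In that case, $\delta_j+1$ is the first position of row $j$ that it does not occupy. Otherwise, $\delta_j$ is the shift between its positions in rows $0$ and $j$.

For a fixed label, the positions of the key do not depend on $v$. The positions of any other letter in the stamp and in $v$ determine each other. ∎

## 3 The forgetful cheater

We first show that the setter can discard almost all of a large dictionary, and can find out efficiently what to keep.

**Theorem 3.** *If $V(L)\ge d\ge0$, then some subset of $L$ with at most $(k+1)^{e_d}$ words has value at least $d$. In time $(k+1)^{O(\varphi^d)}n$ one can either find such a subset or conclude that $V(L)<d$.*

The obvious induction takes a subset of value $d-1$ and adds, for each of its letters, a subset of value $d-1$ that avoids that letter. This squares the size at each step. We do better by starting from a subset of value $d-2$, which needs a stronger induction hypothesis.

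**Definition 4 (Core).** For $d\ge0$, a *$d$-core* is a dictionary $X$ of at most $(k+1)^{e_d}$ words such that $V(X)\ge d$, and $V(X-s)\ge d-1$ for every letter $s$ not fixed in $X$.

A single word is a $0$-core. For $d\ge1$ and $|L|\ge2$, the following *gluing* procedure builds a $d$-core, provided that the cores it asks for exist.

1. If $d=1$, let $Y$ consist of one word of $L$. If $d\ge2$, let $Y\subseteq L$ be a $(d-2)$-core.
2. Let $C$ be the set of letters of $Y$ that split $L$. For each $c\in C$, take a $(d-1)$-core $X_c\subseteq L-c$.
3. If $d=1$, let $C'=\emptyset$. Otherwise, let $C'$ be the set of letters outside $C$ that split $L$ and are fixed in some $X_c$ with $c\in C$. For each $s\in C'$, take a $(d-1)$-core $X_s\subseteq L-s$.
4. Output $Z=Y\cup\bigcup_{s\in C\cup C'}X_s$.

**Lemma 5.** *The dictionary $Z$ is a $d$-core.*

*Proof.* If $d=1$, then $|Z|\le k+1$. If $d\ge2$, then $|C|\le k|Y|$ and $|C'|\le k|C|$. So by (2),

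$$|Z|\le|Y|\big(1+k(k+1)^{e_{d-1}+1}\big)\le(k+1)^{e_{d-2}+e_{d-1}+2}=(k+1)^{e_d}.$$

The set $C$ is nonempty, so $|Z|\ge2$. A letter that is not fixed in $Z$ is not fixed in $L$. By Observation 1, it therefore suffices to prove $V(Z-s)\ge d-1$ for every letter $s$ not fixed in $L$.

If $s\in C\cup C'$, this follows from $X_s\subseteq Z-s$. Otherwise $s$ does not occur in $Y$, so $Y\subseteq Z-s$. This settles the case $d=1$.

Let $d\ge2$ and $s\notin C\cup C'$. Then $s$ is not fixed in any $X_c$ with $c\in C$, and hence $V(X_c-s)\ge d-2\ge0$ for all $c\in C$. In particular $|Z-s|\ge2$, because for any $c\in C$ it contains a word of $Y$ with the letter $c$ and a word of $X_c-s$ without it.

Now let $c$ be any letter that splits $Z-s$. It also splits $L$. If $c\in C$, then $Z-s-c\supseteq X_c-s$. If $c\notin C$, then $Z-s-c\supseteq Y$. In both cases $V(Z-s-c)\ge d-2$, and Observation 1 gives $V(Z-s)\ge d-1$. ∎

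*Proof of Theorem 3.* The following procedure `FindCore`$(L,d)$ returns a $d$-core contained in $L$ if $V(L)\ge d$, and returns *none* otherwise.

1. If $L=\emptyset$, return *none*. Otherwise, if $d=0$, return one word. Otherwise, if $|L|=1$, return *none*.
2. Run the gluing procedure, obtaining each required core by a recursive call. If all calls succeed, return $Z$.
3. If the call for $Y$ returned *none*, return *none*.
4. Otherwise `FindCore`$(L-s,d-1)$ returned *none* for some letter $s$ that splits $L$. For one such $s$, call `FindCore`$(L(s,B),d)$ on each nonempty $L(s,B)$. Return a core if one is found, and *none* if not.

Correctness follows by induction on $d$ and $|L|$. Step 2 is Lemma 5. In Step 3 we have $V(L)<d-2$. In Step 4 we have $1+V(L-s)<d$. So, by (1) and monotonicity, $V(L)\ge d$ holds exactly when some $L(s,B)$ has value at least $d$.

For the running time, consider the tree of calls made through Step 4, all of which have the same parameter $d$. Each child has more fixed letters than its parent, so the tree has at most $k+1$ levels. The dictionaries on one level are disjoint.

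A call on a dictionary $L'$ with $d\ge1$ spends time $(k+1)^{O(e_d)}|L'|$ on its own work, using a trie to group words by the positions of $s$. It also makes at most $(k+1)^{e_d}$ calls with a smaller parameter, on subsets of $L'$. Thus the time per word $T_d$, for parameters up to $d$, satisfies $T_0=O(k)$ and

$$T_d\le(k+1)\big((k+1)^{O(e_d)}+(k+1)^{e_d}\,T_{d-1}\big).$$

Since $e_1+\dots+e_d=O(\varphi^d)$, the claimed bound follows. ∎

The recurrence (2) may look like an artefact of this proof. The next section shows that it is exact, including the additive $2$.

## 4 Dictionaries that cannot be abridged

**Theorem 6.** *There is an absolute constant $\alpha$ with the following property. For all $D\ge1$ and $k\ge2^{\alpha D}$, there is a dictionary of value $D$ with words of length $k$ such that, for each $1\le d\le D$, every subset of value at least $d$ has at least $(k/2^{\alpha D})^{e_d}$ words.*

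*Proof.* For integers $1\le r\le D$ and $m\ge D+2$ we construct below a dictionary $\Gamma$. Its words have length $\lambda m$, where $\lambda=\lambda(r,D)\le2^{O(D)}$. For each $1\le j\le r$ we also construct $m^{e_j}$ *plans of order $j$*, each of which is *good* or *bad* for any given word.

- Lemma 8 shows that at most $8^D$ plans of each order are bad for a given word.
- Lemma 9 shows that $V(\Gamma)=D$.
- Lemma 10 shows that the words for which a given plan of order $j$ is good form a dictionary of value less than $j$.

So a subset of value at least $d$ contains, for each plan of order $d$, a word for which that plan is bad. It therefore has at least $m^{e_d}/8^D\ge(m/8^D)^{e_d}$ words.

Take $r=D$, and choose $\alpha$ so that $2^{\alpha D}\ge2\lambda8^D$ for all $D$. Then $m=\lfloor k/\lambda\rfloor$ satisfies $m\ge D+2$ and $m/8^D\ge k/2^{\alpha D}$. Finally, pad the words to length $k$. ∎

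Taking $D=d$ and using Theorem 3 gives the exact exponent.

**Corollary 7.** *For $d\ge1$ and $k\ge2^{\alpha d}$,*

$$\big(k/2^{\alpha d}\big)^{F_{d+3}-2}\ \le\ c(k,d)\ \le\ (k+1)^{F_{d+3}-2}.$$

*In particular, $c(k,d)=\Theta(k^{F_{d+3}-2})$ for every fixed $d$.*

The idea of the construction is to let the alphabet speak about the guesser's own strategies. Every plan has letters that appear in a word when the plan is bad for it, and these letters give the word away. A plan of order $j$ uses them to test a plan of order $j-2$. It either learns, at the cost of two failures, that the tested plan is good, or pays one failure and falls back on a plan of order $j-1$. Costs of one and two lead to Fibonacci numbers, as they do in Fibonacci search [6].

### 4.1 Plans and letters

The set $A_0$ contains only the empty plan $\varepsilon$. Define

$$P_1=A_0\times\mathbb Z_m\times\{0\},\qquad P_j=A_{j-2}\times\mathbb Z_m\times\{1,\dots,m\}\ \ (j\ge2),\qquad A_j=P_j\times P_{j-1}\times\dots\times P_1.$$

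The elements of $A_j$ are the *plans of order $j$*. We have $|A_1|=m$ and $|A_j|=m^2|A_{j-2}||A_{j-1}|$ for $j\ge2$. Hence $|A_j|=m^{e_j}$.

The *letters* are the triples $(a,i,\ell)$ with $a\in A_0\cup\dots\cup A_r$, $i\in\mathbb Z_m$ and $0\le\ell\le m$. Thus $P_1,\dots,P_r$ are disjoint sets of letters. The number of letters is

$$\sigma\le2m^{e_r}\cdot m(m+1)\le m^{e_r+3}.$$

The $m+1$ letters that share $a$ and $i$ form the *group* $G(a,i)$, whose *head* is $(a,i,0)$. The $m$ letters of $P_1$ are the *root heads*.

### 4.2 Words

A *hole sequence* is a sequence of at most $D$ letters from distinct groups, called its *holes*. A group that contains a hole is *open*. The letters of open groups other than the holes are *fillers*. A hole sequence of length $D$ is *full*. The dictionary $\Gamma$ has one word $w(h)$ for each full hole sequence $h$, which we now define.

Fix $h$. For a letter $x=(a,i,\ell)$, let $\operatorname{end}(x)$ be the first letter of the sequence

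$$(a,i,\ell),\ (a,i+1,\ell),\ (a,i+2,\ell),\ \dots\tag{3}$$

that is not a filler. It exists because only $D<m$ groups are open. A plan $(x_j,\dots,x_1)$ is *bad* if all of $\operatorname{end}(x_j),\dots,\operatorname{end}(x_1)$ are holes, and *good* otherwise. The empty plan is always bad.

**Lemma 8.** *For every full hole sequence and every $j\le r$, at most $8^D$ plans of order $j$ are bad.*

*Proof.* Let $\mu_t$ be the number of open groups that meet $P_t$, and let $\nu_t$ be the number of holes in $P_t$. Each group meets at most two of the sets $P_t$. So $\sum_t\mu_t\le2D$ and $\sum_t\nu_t\le D$.

Suppose that $x\in P_t$ and that $\operatorname{end}(x)$ is a hole. Then $x$ lies in an open group, and its last coordinate equals that of a hole in $P_t$. There are at most $\mu_t\nu_t\le2^{\mu_t+\nu_t}$ such letters $x$. The product of these bounds over $t\le j$ is at most $2^{3D}$. ∎

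An *alarm* is the head of a group $G(a,i)$ such that $a$ is bad and the group is not open. Since $\varepsilon$ is bad, there are at least $m-D\ge2$ alarms. By Lemma 8 there are at most $Q=(r+1)8^Dm$.

Fix an order on the letters. Let $\kappa_h$ be the first alarm. Let $v_h$ list the other alarms, with the last one repeated so that $|v_h|=Q$. Encode each letter by $e_r+3$ digits in base $m$, and let $\langle h\rangle$ be the resulting encoding of $h$ with $E=D(e_r+3)$ digits. Define

$$w(h)=u_1u_2\cdots u_D\ \operatorname{stamp}(v_h,\kappa_h,\langle h\rangle),$$

where $u_t$ lists, in order, the $m$ fillers in the group of the $t$-th hole. This word has length $\lambda m$, with

$$\lambda=D+(E+1)\big((r+1)8^D+1\big)\le2^{O(D)}.$$

Distinct full hole sequences give distinct words. A guess has one of three outcomes, which the guesser can tell apart.

- A filler appears once, among the first $Dm$ positions.
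- An alarm appears only in the stamp, and reveals the whole word by Lemma 2.
- Every other letter fails.

In particular, an open group has exactly one absent letter.

### 4.3 Playing on the dictionary

For a hole sequence $h$, let $\Gamma[h]$ consist of the words of the full sequences that begin with $h$. This set is nonempty, and has at least two words if $|h|<D$. The fillers of $h$ are fixed in $\Gamma[h]$, and the holes of $h$ do not occur in it. If $|h|<D$, every other letter $s$ can be appended to $h$, and

$$\Gamma[hs]\subseteq\Gamma[h]-s.\tag{4}$$

**Lemma 9.** *$V(\Gamma)=D$. Moreover, the guesser has a strategy whose only failed guesses are root heads that are holes.*

*Proof.* Downward induction on $|h|$, using (4) and Observation 1, gives $V(\Gamma[h])\ge D-|h|$. For the other direction, the guesser tries the root heads until he meets an alarm. Each root head is a filler, a hole or an alarm, and at least one is an alarm. ∎

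**Lemma 10.** *For $1\le j\le r$ and $a\in A_j$, the guesser has a strategy that makes at most $j-1$ failed guesses on every word for which $a$ is good.*

*Proof.* We use induction on $j$. Whenever the strategy calls for a letter that was already guessed, the guesser reuses the old answer.

Write $a=(x,a')$, where $x\in P_j$ and $a'\in A_{j-1}$. The guesser follows the sequence (3), starting at $x$, until he has guessed $y=\operatorname{end}(x)$. All guesses before $y$ are fillers and cost nothing.

Suppose that $j=1$. Then $y$ is a root head and not a filler. It is not a hole either, because $a$ is good. So $y$ is an alarm, and the word is found without failures.

Suppose that $j\ge2$. Then $y=(b,i,\ell)$ with $b\in A_{j-2}$ and $\ell\ne0$. It is neither a filler nor a head, so it fails. The guesser next tries the head $z=(b,i,0)$.

- If $z$ is an alarm, the word is found with $1\le j-1$ failures.
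- If $z$ is a filler, then $G(b,i)$ is open and $y$ is its hole. Since $a$ is good, $a'$ must be good. The strategy for $a'$ finishes the game, for a total of at most $1+(j-2)$ failures.
- If $z$ fails, then $G(b,i)$ has two absent letters, so it is not open. Its head is not an alarm, so $b$ is good. In particular $j-2\ge1$. The strategy for $b$ finishes the game, for a total of at most $2+(j-3)$ failures. ∎

This completes the proof of Theorem 6. We now use these dictionaries to encode large instances with very short words.

## 5 Hardness with few failed guesses

We reduce from the following problem, which is W[2]-complete with parameter $t$ [4].

> **Hitting Set.** Given a nonempty family $\mathcal S$ of nonempty subsets of a set $U$ and an integer $t\ge1$, decide whether some set of at most $t$ elements meets every member of $\mathcal S$.

**Theorem 11.** *Deciding whether $V(L)<d$ is W[2]-hard with parameter $d$. Moreover, unless $\mathrm{FPT}=\mathrm{W}[2]$, Evil Hangman cannot be solved in time $f(d)\,k^{g(d)}n^{O(1)}$ for any computable functions $f$ and $g$ with $g(d)=o(\varphi^d)$.*

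*Proof.* Let $(U,\mathcal S,t)$ be an instance of Hitting Set, and put $N=t|U|+|\mathcal S|+6t$. For any integer $r\ge1$, put $d=r+2+4t$.

- Section 5.2 uses the gadgets of Lemma 12 to build a dictionary $L$ with word length $k\le2^{O(d)}N^{1/e_r}$. This takes time $f_0(d)N^{O(1)}$, where $f_0$ is computable and the exponent is an absolute constant.
- Lemma 13 shows that $V(L)<d$ if the instance is positive.
- Lemma 14 shows that $V(L)\ge d$ if the instance is negative.

The choice $r=1$ proves W[2]-hardness.

Now suppose that an algorithm as in the statement exists. Given $t$, compute the least $r\ge1$ such that $g(r+2+4t)\le e_r$. It exists because $e_r=\Theta(\varphi^r)$, while $g(r+2+4t)=o(\varphi^r)$ for fixed $t$. Then $d$ is a computable function of $t$, and

$$k^{g(d)}\le2^{O(d\,e_r)}N,\qquad n\le f_0(d)N^{O(1)}.$$

Running the algorithm on $(L,d)$ therefore solves Hitting Set in FPT time. ∎

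### 5.1 A gadget with many weak spots

We need a dictionary whose value drops by three when any one of $N$ pairs of letters is rejected. The dictionary $\Gamma$ has this property, but it has too many words. We shrink it with the cores of Section 3.

**Lemma 12.** *Given $D\ge3$ and $N\ge1$, one can construct a dictionary $H=H(D)$ with word length at most $2^{O(D)}N^{1/e_{D-2}}$, together with $N$ disjoint pairs $(p,q)$ of* marked *letters, with the following properties.*

1. *$V(H)=D$. For marked letters $x,y$ from different pairs, $V(H-x-y)\ge D-2$. For every marked letter $x$, $V(H-x)\ge D-1$.*
2. *For each pair $(p,q)$, we have $V(H-p-q)\le D-3$.*
3. *For each pair $(p,q)$, if $p$ fails and $q$ succeeds, the remaining dictionary has value at most $D-1$.*

*The construction takes time $f_1(D)N^{O(1)}$ for a computable function $f_1$.*

*Proof.* Consider $\Gamma$ with $r=D-2$ and $m=(D+2)\lceil N^{1/e_r}\rceil$. Its word length $k=\lambda m$ is as required. Choose $N$ distinct plans $a\in A_r$, and for each of them mark the pair $p=(a,0,1)$, $q=(a,0,0)$.

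Whenever $|h|+j\le D$, we can construct a $j$-core inside $\Gamma[h]$ without listing $\Gamma$. For $j=0$, extend $h$ to a full sequence and write down its word. For $j\ge1$, apply the gluing procedure to $\Gamma[h]$. A letter occurring in $\Gamma[h]$ splits it exactly when it is not a filler of $h$. We obtain $Y$ recursively inside $\Gamma[h]$ and, by (4), each $X_s$ recursively inside $\Gamma[hs]$.

By the count in Lemma 5, this recursion has at most $(k+1)^{e_j}$ leaves. Its depth is at most $j$, and writing down one word takes time polynomial in $\sigma$ and $k$.

For each hole sequence $xy$ of length two, construct an $r$-core $H_{xy}\subseteq\Gamma[xy]$. Let $H_x=\bigcup_yH_{xy}$ and $H=\bigcup_xH_x$. Up to computable factors depending only on $D$, we have $(k+1)^{e_r}\le N$ and $\sigma\le m^{e_r+3}\le N^4$. This proves the time bound.

*Property 1.* We have $H_{xy}\subseteq H-x-y$ and $V(H_{xy})\ge D-2\ge1$. Any letter $y$ that splits $H_x$ lies outside the group of $x$, so $H_{xy}\subseteq H_x-y$. Observation 1 gives $V(H_x)\ge D-1$. Since $H_x\subseteq H-x$ for every letter $x$, it also gives $V(H)\ge D$. Finally, $V(H)\le V(\Gamma)=D$.

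*Property 2.* If $p$ and $q$ are both absent from a word, their group is not open and its head $q$ is not an alarm. So $a$ is good for that word. Lemma 10 bounds the value by $r-1=D-3$.

*Property 3.* If $q$ is an alarm, the word is known. If $q$ is a filler, then $p$ is a hole. As $p$ is not a root head, the strategy of Lemma 9 makes at most $D-1$ further failed guesses. ∎

### 5.2 The reduction

We force the guesser to spend his first $4t$ guesses in $t$ stages, each of which selects one element of $U$. Put

$$d_i=d-4(i-1)\qquad(1\le i\le t+1),$$

so that $d_{t+1}=r+2$. This is the number of failures that the setter still needs after $i-1$ stages.

The *public* letters are $p_{i,u}$ and $q_{i,u}$ for $1\le i\le t$ and $u\in U$, together with keys $\kappa_i,\kappa_i'$ for $1\le i\le t$ and one more key $\kappa$. We call $p_{i,u}$ and $q_{i,u}$ the *selectors of stage $i$*.

Let $T(j)$ be a dictionary of $j+1$ one-letter words, which has value $j$. The dictionary $L$ is assembled from the following *blocks*.

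| Blocks | Dictionary | Key | Selectors used |
|---|---|---|---|
| Two *guards* for each stage $i$ | $H(d_i-1)$ | $\kappa_i$ for one, $\kappa_i'$ for the other | $(p_{i,u},q_{i,u})$ for all $u\in U$ |
| Two *traps* for each stage $i$ | $T(d_i-3)$ | $\kappa_i$ | none |
| Two more traps for each stage $i$ | $T(d_i-4)$ | $\kappa_i'$ | none |
| One *set block* for each $S\in\mathcal S$ | $H(d_{t+1})$ | $\kappa$ | $(p_{i,u},q_{i,u})$ for all $i$ and all $u\in S$ |

In each copy of a gadget, the listed selector pairs take the place of distinct marked pairs. There are enough marked pairs, since $N\ge t|U|$. All other letters of a block's dictionary are private to that block.

There are $6t+|\mathcal S|\le N$ blocks. Give them distinct labels with $e_r$ digits in base $\lceil N^{1/e_r}\rceil$. Pad all blocks to a common length, stamp each word with the key and label of its block, and let $L$ be the union.

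Every gadget used has $r+2\le D\le d$. So the word length is at most $2^{O(d)}N^{1/e_r}$, and the construction time is as claimed. By Lemma 2, the first successful guess reveals the block, and stamping does not change the game within a block.

**Lemma 13.** *If $\mathcal S$ has a hitting set of size at most $t$, then $V(L)<d$.*

*Proof.* List the hitting set as $u_1,\dots,u_t$, with repetitions if necessary. For $i=1,\dots,t$, the guesser tries

$$p_{i,u_i},\quad q_{i,u_i},\quad\kappa_i,\quad\kappa_i',$$

and after that he tries $\kappa$. At his first success he learns the block, and from then on he plays optimally. A success must occur, since every word contains a key.

Suppose that it occurs in stage $i$, after $j\in\{0,1,2,3\}$ failures in that stage. We must show that the remaining value is at most $d_i-1-j$. A set block has value $d_{t+1}\le d_i-4$, which is always small enough. The other possibilities are as follows.

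- If $j=0$, the block is a guard of stage $i$, of value $d_i-1$.
- If $j=1$, it is such a guard, and the remaining value is at most $d_i-2$ by Lemma 12(3).
- If $j\in\{2,3\}$, it is either such a guard, with remaining value at most $d_i-4$ by Lemma 12(2), or a trap of value $d_i-1-j$.

Suppose instead that the first success is $\kappa$. Then the block belongs to a set $S$, which contains some $u_i$. Both $p_{i,u_i}$ and $q_{i,u_i}$ have failed. By Lemma 12(2), the total number of failures is at most $4t+d_{t+1}-3<d$. ∎

**Lemma 14.** *If $\mathcal S$ has no hitting set of size at most $t$, then $V(L)\ge d$.*

*Proof.* The setter rejects guesses until she can *retreat* into a block. To retreat means to reject the current guess, and then to play optimally on the words of that block that avoid all guesses so far.

She maintains the following invariant. At the start of stage $i$, the guesses so far are exactly $p_{j,u_j},q_{j,u_j},\kappa_j,\kappa_j'$ for $j<i$, for some elements $u_j$, and all of them have failed. None of these letters occurs in a guard or trap of stage $i$. She needs $d_i$ more failures.

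A letter that is not a selector of stage $i$ occurs in at most one of the two guards of that stage. Likewise, two traps with the same key share no other letter. The setter treats the next four guesses as follows.

1. If the first guess is not a selector of stage $i$, she retreats into a guard that avoids it, and obtains $1+(d_i-1)$ failures. Otherwise she rejects it. Call this letter $x$.
2. If the second guess is not a selector of stage $i$, she retreats into a guard that avoids it. Only $x$ has affected this guard, so by Lemma 12(1) she obtains at least $2+(d_i-2)$ failures. Otherwise she rejects it. Call this letter $y$.
3. If the third guess is not $\kappa_i$, she retreats into a trap with key $\kappa_i$ that avoids it, and obtains $3+(d_i-3)$ failures. If it is $\kappa_i$ but $x$ and $y$ belong to different pairs, she retreats into the guard with key $\kappa_i'$, and Lemma 12(1) gives at least the same total. Otherwise $\{x,y\}=\{p_{i,u_i},q_{i,u_i}\}$ for some $u_i$, and she rejects $\kappa_i$.
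4. If the fourth guess is not $\kappa_i'$, she retreats into a trap with key $\kappa_i'$ that avoids it, and obtains $4+(d_i-4)$ failures. Otherwise she rejects it, and the invariant holds for the next stage.

When she does not retreat, the first three rejections are legal because the traps with key $\kappa_i'$ survive them. The fourth is legal because $\{u_1,\dots,u_i\}$ misses some $S\in\mathcal S$, whose block contains none of the guessed letters.

If all $t$ stages are completed, such an untouched set block still exists. Playing on it, she reaches $4t+d_{t+1}=d$ failures. ∎

This completes the proof of Theorem 11.

## 6 Discussion

When one success reveals the word, as in the reduction of [1], the setter needs $O(k^d)$ words and the game can be solved with $k^d$ branches. In the general game, the first exponent becomes exactly $F_{d+3}-2$ (Corollary 7). The exponent of $k$ in the running time becomes $\Theta(\varphi^d)$, unless $\mathrm{FPT}=\mathrm{W}[2]$ (Theorems 3 and 11).

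Under that assumption, the question of [1] about the parameter $d$ has a negative answer. On the positive side, Theorem 3 gives an algorithm that is linear in $n$ for fixed $k$ and $d$, whatever the size of the alphabet.

Theorem 6 also complements the result of [1] that the greedy setter is not competitive. Fix a constant $\beta$, let $k$ be large, and take $D=\lfloor(\log_2k)/(2\alpha)\rfloor$. The full dictionary lets the setter force $\Omega(\log k)$ failures. Yet any subset of at most $k^\beta$ words has value less than $d$, where $d$ is the constant given by the first $e_d>2\beta$. So a setter who restricts herself in advance to polynomially many words in $k$ is not competitive either, however well she chooses and uses them.

Our constructions use large alphabets, and the lower bound of Corollary 7 needs $k$ to be exponential in $d$. We leave open how $c(k,d)$ grows when $k$ is only polynomial in $d$, and whether the problem of deciding $V(L)<d$ belongs to W[2].
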